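\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{\bfseries Theorem}[section]
\newtheorem{lemma}{\bfseries Lemma}[section]
\newtheorem{assumption}{\bfseries Assumption}[section]
\newtheorem{definition}{\bfseries Definition}[section]
\newtheorem{proposition}{\bfseries Proposition}[section]
\allowdisplaybreaks

\title{\LARGE \bf
A Short Proof of the Finite-Time Bound for Stackelberg Q-Value Iteration via Security Values
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Value iteration is a contraction in zero-sum Markov games, but it can lose this property when the players have unrelated rewards. For Stackelberg Q-value iteration under an $\epsilon$-relaxed best response condition, Jeong and Lee obtained the error bound $(6\gamma^k+3\epsilon)/(1-\gamma)$ by means of two switching comparison systems. This paper gives a short proof that uses no auxiliary system. We observe that their condition places each player's Stackelberg value between that player's max-min value and the same value plus $\epsilon$. One scalar recursion then gives, for both players and under the same hypotheses, the smaller bound $((2-\gamma)\gamma^k+\gamma\epsilon)/(1-\gamma)$. Neither of its two coefficients can be reduced.
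\end{abstract}

\section{INTRODUCTION}
Much of the theory of reinforcement learning rests on the fact that maxima, minima and averages do not enlarge errors in the sup-norm. This fact underlies the geometric convergence of value iteration in Markov decision processes and zero-sum Markov games~\cite{shapley,littmanszepesvari}, including zero-sum Stackelberg games~\cite{goktas}. It also controls the accumulation of errors when the updates are inexact~\cite{bertsekas,perolat}.

In general-sum games, the equilibrium value of a stage game can jump when the payoffs change slightly, so further hypotheses are needed. The analysis of Nash Q-learning~\cite{bowling,huwellman} assumes, for example, that every stage game has an adversarial equilibrium, in which no player is hurt by the opponent's deviation. Littman~\cite{littmanffq} observed that the value of such an equilibrium is each player's own max-min value, and he based Foe-Q learning on this observation. In the general-sum Stackelberg setting, Bucarey et al.~\cite{bucarey} showed that stationary strong Stackelberg equilibria and fixed points of dynamic programming exist and coincide in special classes of games, but not in general.

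Jeong and Lee~\cite{jeonglee} recently introduced an $\epsilon$-relaxed version of the adversarial condition for Stackelberg Q-value iteration. Their main theorem~\cite[Sec.~IV-B]{jeonglee} states that the leader's iterates satisfy
\begin{equation} \label{old}
    \|Q^1_k-Q^1_*\|_\infty \le \frac{6}{1-\gamma}\gamma^k+\frac{3\epsilon}{1-\gamma}, \quad k\ge0,
\end{equation}
and they remark that the follower can be treated similarly. Their proof combines the current policy of one player with the equilibrium policy of the other to build an upper and a lower iteration. Two inductions show that these iterations enclose $Q^1_k$. Each is then written as an affine switching system and bounded, and the bounds are merged by triangle inequalities. We know of no other proof of~\eqref{old} in the literature.

In this paper, we compare the Stackelberg value of each stage game with the max-min value, or \emph{security value}, of the same stage game. The security value depends on one player's Q-function alone and involves no policy. Policies from different stage games therefore never need to be combined, and there is no switching to track.

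Our contributions are the following: (i) We prove~\eqref{old}, with smaller constants and for both players, from one elementary lemma and one scalar recursion. (ii) We show that the same lemma locates the iterates even if no equilibrium exists. (iii) We show by example that the new constants are optimal. The lemma is an approximate, sequential-move counterpart of Littman's observation~\cite{littmanffq}, to which we owe the idea. The recursion is the familiar one from approximate value iteration~\cite{bertsekas}, and~\cite{jeonglee} applies it to each comparison system. Our proof does not invoke any result from these works.

\section{PRELIMINARIES AND PROBLEM FORMULATION}
\textbf{Stackelberg Q-value iteration.}
Let ${\cal S}$ be a finite state space, and let ${\cal A}$ and ${\cal B}$ be the finite action spaces of the leader (player~$1$) and the follower (player~$2$). The rewards are $r^i(s,a,b)$, the transition probabilities are $P(s'\mid s,a,b)$, and the discount factor is $\gamma\in[0,1)$. For $V:{\cal S}\to\mathbb{R}$, write
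\[ (PV)(s,a,b):=\sum_{s'\in{\cal S}}P(s'\mid s,a,b)V(s'), \]
so that $\|PV\|_\infty\le\|V\|_\infty$. Inequalities between functions are pointwise.

A pair $(Q^1_j,Q^2_j)$ of real functions on ${\cal S}\times{\cal A}\times{\cal B}$ determines the policies and Stackelberg values
\begin{align*}
    b_j(s,a)&\in\arg\max_{b\in{\cal B}}Q^2_j(s,a,b),\\
    a_j(s)&\in\arg\max_{a\in{\cal A}}Q^1_j(s,a,b_j(s,a)),\\
    V^i_j(s)&:=Q^i_j\big(s,a_j(s),b_j(s,a_j(s))\big).
\end{align*}
The index $j$ is either an iteration number or the symbol $*$. The maximizers are assumed unique in~\cite{jeonglee}, whereas here ties may be broken arbitrarily. Stackelberg Q-value iteration is
\begin{equation} \label{update}
    Q^i_{k+1}=r^i+\gamma PV^i_k,\quad i=1,2,
\end{equation}
and equilibrium Q-functions are solutions of
\begin{equation} \label{fixed}
    Q^i_*=r^i+\gamma PV^i_*,\quad i=1,2.
\end{equation}
Such a pair is presupposed in~\eqref{old}: equation~\eqref{fixed} is used in the first step of both comparison proofs in~\cite[Sec.~IV-A]{jeonglee}. We also take one as given, except in Section~\ref{sec:free}.

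\vspace{0.3cm}
\textbf{Security values.}
The security value is the largest payoff that a player can guarantee with a single action, whatever the opponent does.

\vspace{0.3cm}
\begin{definition}
For $Q:{\cal S}\times{\cal A}\times{\cal B}\to\mathbb{R}$, let
\begin{align*}
    (W^1Q)(s)&:=\max_{a\in{\cal A}}\min_{b\in{\cal B}}Q(s,a,b),\\
    (W^2Q)(s)&:=\max_{b\in{\cal B}}\min_{a\in{\cal A}}Q(s,a,b).
\end{align*}
\end{definition}
\vspace{0.3cm}

Maxima and minima preserve order and commute with the addition of a constant. Hence, for every $c\in\mathbb{R}$,
\begin{equation} \label{mono}
    Q\le Q'+c\quad\Longrightarrow\quad W^iQ\le W^iQ'+c.
\end{equation}

\vspace{0.3cm}
\textbf{Problem formulation.}
Our aim is to bound $\|Q^i_k-Q^i_*\|_\infty$ under the two assumptions of~\cite{jeonglee}. The first is a normalization.

\vspace{0.3cm}
\begin{assumption} \label{bounded}
For $i=1,2$, we have $\|r^i\|_\infty\le1$ and $\|Q^i_0\|_\infty\le1$.
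\end{assumption}

\section{EPSILON-RELAXATION AND SECURITY VALUE INEQUALITIES}
The second assumption says that a change in the opponent's action costs a player at most $\epsilon$. In~\cite[Sec.~III]{jeonglee}, it is written with arbitrary policies $\mu^1,\mu^2$, whose values $\mu^1(s),\mu^2(s)$ are the actions $a,b$ below. We also allow $\epsilon=0$.

\vspace{0.3cm}
\begin{assumption}[$\epsilon$-relaxed best response] \label{relaxed}
There is $\epsilon\ge0$ such that, for all $(s,a,b)$ and all $j\in\{0,1,\ldots\}\cup\{*\}$,
\begin{align*}
    V^1_j(s)&\le Q^1_j(s,a_j(s),b)+\epsilon,\\
    V^2_j(s)&\le Q^2_j(s,a,b_j(s,a_j(s)))+\epsilon.
\end{align*}
\end{assumption}
\vspace{0.3cm}

A player who optimizes receives at least the security value. Under Assumption~\ref{relaxed}, the player cannot receive much more, because the chosen action already guarantees the Stackelberg value minus $\epsilon$.

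\vspace{0.3cm}
\begin{lemma}[Security value inequalities] \label{sandwich}
Under Assumption~\ref{relaxed}, for $i=1,2$ and every $j$,
\[ W^iQ^i_j\le V^i_j\le W^iQ^i_j+\epsilon. \]
\end{lemma}
\vspace{0.3cm}
\begin{proof}
Fix $s$ and omit it from the notation. For the leader,
\begin{align*}
    W^1Q^1_j&\le\max_a Q^1_j(a,b_j(a))=V^1_j\\
    &\le\min_b Q^1_j(a_j,b)+\epsilon\le W^1Q^1_j+\epsilon,
\end{align*}
and for the follower,
\begin{align*}
    W^2Q^2_j&\le\max_b Q^2_j(a_j,b)=V^2_j\\
    &\le\min_a Q^2_j(a,b_j(a_j))+\epsilon\le W^2Q^2_j+\epsilon.
\end{align*}
In each chain, the middle inequality is Assumption~\ref{relaxed}, and the outer two hold by the definition of $W^i$.
\end{proof}

\section{FINITE-TIME ANALYSIS VIA SECURITY VALUES}
\subsection{Finite-Time Error Bound}
We can now prove the main result.

\vspace{0.3cm}
\begin{theorem} \label{main}
Under Assumptions~\ref{bounded} and~\ref{relaxed}, for $i=1,2$ and all $k\ge0$,
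\begin{equation} \label{new}
    \|Q^i_k-Q^i_*\|_\infty\le\frac{2-\gamma}{1-\gamma}\gamma^k+\frac{\gamma\epsilon}{1-\gamma}.
\end{equation}
\end{theorem}
\vspace{0.3cm}
\begin{proof}
Omit the superscript $i$ and put $e_k:=\|Q_k-Q_*\|_\infty$. By Lemma~\ref{sandwich} and~\eqref{mono},
\[ V_k\le WQ_k+\epsilon\le WQ_*+e_k+\epsilon\le V_*+e_k+\epsilon. \]
The same chain holds with $(Q_k,V_k)$ and $(Q_*,V_*)$ exchanged. Subtracting~\eqref{fixed} from~\eqref{update} therefore gives
\begin{equation} \label{rec}
    e_{k+1}\le\gamma\|V_k-V_*\|_\infty\le\gamma(e_k+\epsilon),
\end{equation}
and so $e_k\le\gamma^ke_0+\gamma\epsilon/(1-\gamma)$. Finally, each $V_*(s)$ is an entry of $Q_*$, so~\eqref{fixed} gives $\|Q_*\|_\infty\le1+\gamma\|Q_*\|_\infty$. Thus $e_0\le1+\frac{1}{1-\gamma}=\frac{2-\gamma}{1-\gamma}$.
\end{proof}
\vspace{0.3cm}

The right side of~\eqref{new} is at most one third of the right side of~\eqref{old}. This completes the proof of the theorem of Jeong and Lee and of its version for the follower. The rest of the paper is not needed for that purpose.

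\subsection{Error Bound Without an Equilibrium} \label{sec:free}
Lemma~\ref{sandwich} says that each player is running max-min value iteration on its own reward, with an error in $[0,\epsilon]$ in each stage value. By~\eqref{mono}, the exact max-min update $Q\mapsto r^i+\gamma PW^iQ$ is a $\gamma$-contraction, so it has a unique fixed point $\bar Q^i$. This gives a reference point whether or not~\eqref{fixed} has a solution.

\vspace{0.3cm}
\begin{proposition}
Suppose that the inequalities of Assumption~\ref{relaxed} hold for $j=0,1,\ldots$, and let $d^i:=\|Q^i_0-\bar Q^i\|_\infty$. Then, for $i=1,2$ and all $k\ge0$,
\[ -\gamma^kd^i\le Q^i_k-\bar Q^i\le\gamma^kd^i+\frac{\gamma\epsilon}{1-\gamma}. \]
\end{proposition}
\vspace{0.3cm}
\begin{proof}
The claim holds for $k=0$. If it holds for $k$, then~\eqref{mono} and Lemma~\ref{sandwich}, whose proof uses the assumption only at the index in question, give
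\[ -\gamma^kd^i\le V^i_k-W^i\bar Q^i\le\gamma^kd^i+\frac{\epsilon}{1-\gamma}. \]
Since $Q^i_{k+1}-\bar Q^i=\gamma P(V^i_k-W^i\bar Q^i)$, the claim holds for $k+1$.
\end{proof}
\vspace{0.3cm}

In particular, every limit point of $Q^i_k$, including every point of a limit cycle, lies between $\bar Q^i$ and $\bar Q^i+\gamma\epsilon/(1-\gamma)$.

\section{EXAMPLES}
Two exactly solvable games show that neither coefficient in~\eqref{new} can be reduced.

\vspace{0.3cm}
\textbf{The transient term.}
Take one state, one action for each player, $r^i=1$ and $Q^i_0=-1$. Assumption~\ref{relaxed} holds for every $\epsilon\ge0$. We have $Q^i_*=1/(1-\gamma)$, and the error is exactly $\frac{2-\gamma}{1-\gamma}\gamma^k$.

\vspace{0.3cm}
\textbf{The residual term.}
Let $0<\gamma<1$ and $0<\eta<\epsilon\le1-\gamma$, and put $R:=\epsilon/(1-\gamma)\in(\eta,1]$. Take ${\cal S}={\cal A}={\cal B}=\{1,2\}$. State~$2$ is absorbing, with $r^1(2,a,b)=-\eta(a-1)$ and $r^2(2,a,b)=-\eta(b-1)$. In state~$1$, the rewards $(r^1,r^2)$ are
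\[ \begin{array}{c|cc}
     & b=1 & b=2\\ \hline
    a=1 & (0,0) & (R,\gamma\eta/2)\\
    a=2 & (\eta,\eta) & (\eta,0)
\end{array} \]
The action pair $(1,1)$ keeps the game in state~$1$, and the other three pairs lead to state~$2$.

Consider $Q^i=r^i+\gamma PV^i$, where $(V^1,V^2)$ equals $(x,y)$ in state~$1$ and $(0,0)$ in state~$2$. In state~$2$, the players select $(1,1)$ and receive $(0,0)$, and Assumption~\ref{relaxed} requires no slack. In state~$1$, the Q-values are given by the table with its upper left entry replaced by $(\gamma x,\gamma y)$. Two choices of $(x,y)$ solve~\eqref{fixed}:
\begin{enumerate}
    \item If $(x,y)=(\eta,\eta)$, the follower answers both actions with $b=1$. The leader selects $a=2$, since $\eta>\gamma\eta$. The slacks required by the leader and the follower in Assumption~\ref{relaxed} are $0$ and $(1-\gamma)\eta$.
    \item If $(x,y)=(R,\gamma\eta/2)$, the follower answers $a=1$ with $b=2$ and $a=2$ with $b=1$. The leader selects $a=1$, since $R>\eta$. The required slacks are $(1-\gamma)R=\epsilon$ and $\gamma\eta/2$.
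\end{enumerate}
Let $(Q^1_*,Q^2_*)$ be the first solution, and start the iteration at the second, where it remains. Both assumptions hold, all maximizers are unique, and for every $k$,
\[ \|Q^1_k-Q^1_*\|_\infty=\gamma(R-\eta)=\frac{\gamma\epsilon}{1-\gamma}-\gamma\eta. \]
Since $\eta$ can be arbitrarily small, the coefficient $\gamma/(1-\gamma)$ of $\epsilon$ is optimal for a bound that holds for every solution of~\eqref{fixed} satisfying Assumption~\ref{relaxed}.

\section{CONCLUSIONS}
Under the $\epsilon$-relaxed best response condition, Stackelberg Q-value iteration is a pair of max-min value iterations with one-sided errors of size at most $\epsilon$. This observation reduces the finite-time bound of Jeong and Lee to a single scalar recursion, treats both players together, and yields optimal constants. It also shows the scope of the condition: when $\epsilon$ is small, it covers only dynamics that approach a small neighborhood of the max-min Q-functions $\bar Q^i$. Informative guarantees for games in which the players gain substantially over these values will require a different hypothesis.

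\end{document}
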